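# On Basing Lower-Bounds for Learning from Constraints on NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Applebaum, Barak and Xiao (FOCS '08) gave evidence that improper PAC learning cannot be proved* **NP**-*hard by standard reductions. Their arguments use the fact that each example speaks about the label of one point. We ask what remains of their barrier when an example may relate the labels of a few points.*

*We show that the barrier survives when each example reveals the parity of two labels, and disappears when it reveals the parity of three. In the latter case it is* **NP**-*hard to distinguish distributions on which a small circuit is always right from distributions on which no function at all has more than an exponentially small advantage. The data are noiseless, so any sample can be fitted by Gaussian elimination.*

*More generally, we classify the gap-learning problem at constant accuracy for every finite constraint language. It is* **MA**-*complete if the language does not have bounded width, and it lies in* **coNP** *if it does. The second part rests on a combinatorial theorem: an instance of a bounded-width language that is far from satisfiable contains an unsatisfiable subinstance of polylogarithmic size. We also extend the cryptographic barrier for Turing reductions to parities of two labels and to all languages of width one.*

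## 1. Introduction

In Valiant's PAC model [28], a learner sees random examples $(x,f(x))$ of an unknown small circuit $f$ and must find a hypothesis that agrees with most future examples. The learner is *improper* if the hypothesis may be any circuit. It is not known whether the hardness of this task follows from the worst-case hardness of **NP**.

Applebaum, Barak and Xiao [1] explained this through two barriers. The first concerns the *statistical gap-learning* problem $\mathsf{SGL}$: given a circuit that samples labeled examples, decide whether a small circuit predicts the labels or no function does. This problem has a statistical zero-knowledge proof, so it is not **NP**-hard unless the Polynomial Hierarchy collapses. The second barrier is that a constant-round Turing reduction to learning turns worst-case hardness into a weak form of one-way function.

Both barriers exploit the same feature of the model: the best label for $x$ depends only on the examples that mention $x$. Many kinds of data lack this feature. An example may say that two points have different labels, that some point in a bag is positive, or that the labels of a bag have a given sum. We ask *which kinds of examples keep learning out of the reach of* **NP**-*hardness*.

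**Learning from constraints.** A *constraint language* $\Gamma$ is a finite set of nonempty relations over a finite label set $D$. A $\Gamma$-*constraint* is a tuple $(R;x_1,\dots,x_r)$ with $R\in\Gamma$ and $x_i\in\{0,1\}^n$. A function $h:\{0,1\}^n\to D$ *satisfies* it if $(h(x_1),\dots,h(x_r))\in R$. For a distribution $\mu$ over constraints, let $\mathrm{val}_\mu(h)$ be the probability that $h$ satisfies a random one.

The learner receives samples from some $\mu$ on which a circuit of size $s$ has value $1$. In time polynomial in $n$ and $s$, it must output a circuit of value at least $1-\varepsilon$ with probability $2/3$.

For a prime $p$, let $\mathsf{LIN}_p^k$ consist of the relations $a_1+\dots+a_k=b$, one for each $b\in\mathbb F_p$. Ordinary PAC learning is the case $\mathsf{LIN}_2^1$.

### 1.1. Our Results

**Karp reductions.** The gap problem of [1] extends directly. An input to $\mathsf{SGL}_\beta(\Gamma)$ is a circuit that samples a distribution $\mu$ over $\Gamma$-constraints, together with a number $s$ in unary.

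- *YES instance:* some circuit $f$ of size at most $s$ has $\mathrm{val}_\mu(f)=1$.
- *NO instance:* every function $h$, efficient or not, has $\mathrm{val}_\mu(h)\le\beta$.

For a language such as 3SAT, hardness is immediate from the PCP theorem. The question is interesting when $\Gamma$-constraints can be solved in polynomial time, as they can in ordinary learning. Our first theorem shows that the barrier can fail even then.

**Theorem 1.** *Let $p$ be a prime and let $\Pi$ be a promise problem in* **MA**, *for example* $\mathsf{SAT}$. *There is a deterministic polynomial-time algorithm that maps $(z,1^\kappa)$ to a size bound $1^s$ and a sampler of $\mathsf{LIN}_p^3$-constraints, such that:*

- *if $z$ is a YES instance, some circuit of size $s$ has value $1$;*
- *if $z$ is a NO instance, every function has value at most $1/p+2^{-\kappa}$.*

One can run a learner on the sampler and estimate the value of its output. Hence, unless $\mathbf{NP}=\mathbf{RP}$, circuits cannot be learned from noiseless parities of three labels, even improperly and with only an inverse-polynomial advantage.

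Our main theorem locates the exact boundary. A language has *bounded width* if local consistency checking decides the satisfiability of its instances [13, 4]. Examples are 2SAT, Horn-SAT and $\mathsf{LIN}_p^2$.

**Theorem 2.** *Let $\Gamma$ be any constraint language.*

1. *If $\Gamma$ does not have bounded width, then for some constant $\beta<1$ the problem $\mathsf{SGL}_\beta(\Gamma)$ is complete for promise* **MA** *under Karp reductions. In particular it is* **NP**-*hard.*
2. *If $\Gamma$ has bounded width, then $\mathsf{SGL}_\beta(\Gamma)\in\mathbf{coNP}$ for every constant $\beta<1$. Hence it is not* **NP**-*hard, even under randomized Karp reductions, unless the Polynomial Hierarchy collapses.*

The second item follows from a statement that does not mention computation.

**Theorem 3.** *Let $\Gamma$ have bounded width, let $0<\varepsilon\le1/2$, and let $\mu$ be a distribution supported on $N\ge2$ $\Gamma$-constraints. If every function has value at most $1-\varepsilon$, then some $(\log N/\varepsilon)^{O(1/\varepsilon)}$ of these constraints are jointly unsatisfiable. The implied constant depends only on $\Gamma$.*

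**Turing reductions.** Following [1], we also consider reductions that submit samplers to a learner in a constant number of rounds and use the code of the returned hypotheses arbitrarily. We extend the second barrier to same/different examples and to the languages of *width one*. The latter include Horn clauses, comparisons $f(x)\le f(x')$, and bags labeled by the OR of their labels.

**Theorem 4.** *Suppose that either $\Gamma=\mathsf{LIN}_2^2$ and $\varepsilon$ is inverse-polynomial, or $\Gamma$ has width one and $\varepsilon$ is constant. If a language $L\notin\mathbf{BPP}$ has a constant-round Turing reduction to learning from $\Gamma$-constraints with error $\varepsilon$, then auxiliary-input one-way functions exist.*

**What is left open.** Theorem 1 does not make ordinary PAC learning **NP**-hard. In its instances the parity is easy to compute from the whole triple, and the difficulty lies in splitting it among the three points. We do not know whether Theorem 2(2) holds at inverse-polynomial accuracy for Horn-SAT, or whether Theorem 4 holds for 2SAT.

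**Related work.** Earlier **NP**-hardness results avoid the barriers of [1] by limiting the learner. Hirahara [21] limits the size of the hypothesis, and Blanc, Koch, Strassle and Tan [9] limit the number of samples. If the NO condition is required only of efficient hypotheses, **NP**-hardness under witness-preserving reductions is equivalent to witness encryption [16]. Theorem 1 needs no such limit and no cryptographic assumption.

Supervision on tuples is studied statistically in [29]. Guruswami and Saket [18] prove hardness of learning from label proportions with restricted hypotheses.

Håstad [20] showed that *almost* satisfiable linear systems are hard to approximate, and [19] obtain completeness error $1/\log^c n$. For explicit systems this error cannot be removed unless $\mathbf P=\mathbf{NP}$. Sampled constraint systems can also be viewed as multi-prover games with short answers, as in [2]. There the honest provers are unbounded, whereas ours must be small circuits.

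Bounded width is known to characterize robust satisfiability [12, 5] and testability with sublinearly many queries [14, 30]. These results do not supply the certificates needed for Theorem 2. The algorithm of [5] reads the whole instance, which here is exponentially long, and even testing bipartiteness takes $\Omega(\sqrt N)$ queries [17]. Theorem 3 generalizes the familiar fact that a graph far from bipartite has a short odd cycle.

### 1.2. Our Techniques

**Why an explicit sample fails.** A typical reduction writes down polynomially many examples. For linear equations, an improper learner solves the system and stores the solution in a table. We therefore need a superpolynomially long system whose intended solution has a small circuit.

**Living with linear combinations.** Affine combinations of solutions of a linear system are again solutions. So we choose an encoding in which they are harmless. We encode an assignment by a multilinear polynomial that vanishes at all other Boolean points. A combination of such encodings is nonzero only at assignments that took part in it. The statement "this polynomial is nonzero, but vanishes wherever some clause fails" can be enforced by linear equations alone.

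We test the statement using multilinearity testing [3, 15]. We then pass to three queries by parallel repetition and the Hadamard code, as is done for linear games in [24, 19].

**Finding small contradictions.** For bounded width, we repeatedly discard values that are refuted along a short closed walk. After a constant number of rounds, every discarded value still has a small refutation, and some round changes very little. A directed region-growing argument, in the style of [27], then removes a few more constraints so that long walks can be replaced by short ones. What remains satisfies a consistency condition of Barto and Kozik [4, 5], and so has a solution.

### 1.3. Organization

Section 2 states the results that we use. Section 3 proves Theorem 1 and the first item of Theorem 2. Section 4 proves Theorem 3 and the second item. Turing reductions are treated in Section 5. Two standard lemmas are proved in Appendix A.

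## 2. Preliminaries

**Notation.** Logarithms are to base 2, and $\Delta$ denotes statistical distance. We write $k$ for the largest arity in $\Gamma$. A promise problem is in **coNP** if some **NP** language contains all its NO instances and none of its YES instances.

**Games.** We use parallel repetition in the following form.

**Theorem 2.1** ([26, 22]). *If a two-prover one-round game has value at most $1-\gamma$ and answers of total length $c$, then its $t$-fold repetition has value at most $2^{-\Omega(\gamma^3t/c)}$.*

### 2.1. Constraint languages

Let $S$ be a finite nonempty set. A map $P:D^S\to D$ is a *polymorphism* of $\Gamma$ if the following holds for all $R\in\Gamma$ and $F_1,\dots,F_r\in D^S$: whenever $(F_1(a),\dots,F_r(a))\in R$ for every $a\in S$, also $(P(F_1),\dots,P(F_r))\in R$. For $\theta:S\to T$, the *minor* $P^\theta(F)=P(F\circ\theta)$ is a polymorphism $D^T\to D$.

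A language is a *core* if its unary polymorphisms are bijections. Every language can be replaced by a core without changing its width or which sets of constraints are satisfiable [5, Sec. 3.2].

We need three facts about bounded width. The first is that satisfiability of explicit instances is then in **P**. The second says that every other language can express linear equations.

**Theorem 2.2** ([4, 7]; see the survey [6]). *If $\Gamma$ does not have bounded width, there are a prime $p$ and a map $\xi$ assigning to each polymorphism $P:D^S\to D$ a vector $\xi(P)\in\mathbb F_p^S$, such that*
$$\sum_{a\in S}\xi(P)_a=1\qquad\text{and}\qquad \xi(P^\theta)_t=\sum_{a\in\theta^{-1}(t)}\xi(P)_a\quad\text{for all }\theta:S\to T,\ t\in T.$$

For the third, consider a graph without isolated nodes. Each node $v$ carries a nonempty set $P_v$ of *values*, contained in some power of $D$. Each edge carries a relation saying which values of its endpoints are *compatible*. A *realization* of a walk gives a value to each position of the walk so that consecutive values are compatible.

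For a walk $\mathbf p$ from $v$ and a set $A\subseteq P_v$, let $A+\mathbf p$ be the set of final values of realizations that start in $A$. Write $A-\mathbf p$ when the walk is traversed backwards.

**Theorem 2.3** ([4]; [5, Thm. 5.5]). *Let $\Gamma$ be a core of bounded width. Suppose that all the sets $P_v$ and all the edge relations are closed under the polymorphisms of $\Gamma$, applied coordinatewise. Suppose also that for every node $v$, every $A\subseteq P_v$, and all closed walks $\mathbf p,\mathbf q$ at $v$:*

- **(P1)** *each value of $v$ has a compatible value at each neighbor of $v$;*
- **(P2)** *if $A+\mathbf p=A$ then $A-\mathbf p=A$;*
- **(P3)** *if $A+\mathbf p+\mathbf q=A$ then $A+\mathbf p=A$.*

*Then one can choose a value for every node so that all adjacent values are compatible.*

In [5] this is stated for a binary language of bounded width on one domain. To obtain our form, embed all the $P_v$ in one power of $D$ by repeating coordinates. The binary relations on that power that are closed under the polymorphisms of $\Gamma$ have bounded width, by [5, Thms. 3.3 and 3.7].

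Finally, $\Gamma$ has *width one* [13] if there is a map $\Phi$ from nonempty subsets of $D$ to $D$ with the following property. Whenever $A_1,\dots,A_r$ are the coordinate projections of a nonempty subset of some $R\in\Gamma$, we have $(\Phi(A_1),\dots,\Phi(A_r))\in R$.

### 2.2. Auxiliary-input one-way functions

An efficiently computable family $\{g_z\}$ is *auxiliary-input one-way* if, for every efficient algorithm, there is an infinite set of $z$'s on which it inverts $g_z$ only with negligible probability.

**Proposition 2.4** ([23]; [1, Prop. 2.5]). *If no such family exists, there is a probabilistic algorithm $\mathsf{Inv}$ with the following property. Given any circuit $G$ and any $\delta>0$, it runs in time $\mathrm{poly}(|G|,1/\delta)$, and for uniform $\rho$,*
$$\Delta\big((\rho,G(\rho)),\ (\mathsf{Inv}(G(\rho)),G(\rho))\big)\le\delta .$$

Here the cited result is applied to circuit evaluation, with a padded description of $G$ as the auxiliary input.

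## 3. Unbounded Width Implies Hardness of Learning

Fix a prime $p$, a problem $\Pi\in\mathbf{MA}$ and an input $z$. We may assume perfect completeness [31]. By the Cook–Levin construction, each random string $\rho$ of Arthur determines an efficiently computable 3CNF formula $\varphi_\rho(w,u)$ on $m$ variables, with no tautological clauses. The first $\ell$ variables $w$ are Merlin's message. These formulas have two properties.

- If $z$ is a YES instance, there is a $w$ such that $\varphi_\rho(w,u_\rho)$ holds for all $\rho$, where $u_\rho$ is efficiently computable from $(z,w,\rho)$.
- If $z$ is a NO instance, then for every $w$ the formula $\varphi_\rho(w,\cdot)$ is unsatisfiable for at least half of the $\rho$'s.

### 3.1. A verifier that checks only linear equations

Let $\mathbb F$ be the smallest field of characteristic $p$ with $q=|\mathbb F|\ge10^4m^2$, and fix $\tau\in\mathbb F\setminus\{0,1\}$. Put $\delta_0=1/(10(m+1))$ and $\eta=\delta_0/m$.

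The *line test* for $\pi:\mathbb F^m\to\mathbb F$ picks $j\in[m]$, $x\in\mathbb F^m$ and $s,t,u\in\mathbb F$ uniformly and independently. It checks that
$$(t-u)\,\pi(x^{j\to s})+(u-s)\,\pi(x^{j\to t})+(s-t)\,\pi(x^{j\to u})=0,$$
where $x^{j\to s}$ is $x$ with its $j$-th coordinate replaced by $s$. Multilinear polynomials always pass. Call $\pi$ *far* if it differs from every multilinear polynomial on at least a $\delta_0$ fraction of the points.

**Lemma 3.1** (after [3, 15]; see Appendix A.1). *A far function fails the line test with probability at least $\eta$.*

Fix distinct nonzero $t_0,\dots,t_m\in\mathbb F$. Let $\lambda_0,\dots,\lambda_m$ be such that $g(0)=\sum_i\lambda_ig(t_i)$ for every univariate $g$ of degree at most $m$. Define
$$\tilde\pi(a)=\sum_i\lambda_i\,\pi(a+t_ib),$$
with a fresh uniform $b\in\mathbb F^m$ at each use. If $\pi$ is multilinear, then $\tilde\pi(a)=\pi(a)$ always. If $\pi$ is within $\delta_0$ of a multilinear $g$, a union bound gives $\tilde\pi(a)=g(a)$ with probability at least $0.9$, for every $a$.

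A *proof* consists of one table $\pi_\rho:\mathbb F^m\to\mathbb F$ for each $\rho$. Let $\pi_0$ be the table of the all-zero string. The verifier picks $\rho$ at random and performs all of the following checks.

1. Apply the line test to $\pi_0$ and to $\pi_\rho$.
2. Check that $\tilde\pi_0(\tau,\dots,\tau)=1$.
3. For a random $r\in\mathbb F^\ell$, check that $\tilde\pi_\rho(r,\tau,\dots,\tau)=\tilde\pi_0(r,\tau,\dots,\tau)$.
4. For each clause of $\varphi_\rho$, form a point $a\in\mathbb F^m$ by giving the variables of the clause their falsifying Boolean values and choosing the other coordinates at random. Check that $\tilde\pi_\rho(a)=0$.

The verifier makes at most $Q=\mathrm{poly}(|z|)$ non-adaptive queries, and every check is a linear equation in the answers.

**Lemma 3.2.** *If $z$ is a YES instance, some proof is always accepted, and its entries are computable in polynomial time from $z$ and $w$. If $z$ is a NO instance, every proof is rejected with probability at least $\eta/2$.*

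*Proof.* Let $e_1(t)=t/\tau$ and $e_0(t)=(1-t)/(1-\tau)$, so that $e_b(\tau)=1$ and $e_b(1-b)=0$. In the YES case put
$$\pi_\rho(x)=\prod_{i=1}^m e_{y_i}(x_i),\qquad\text{where } y=(w,u_\rho).$$
These tables are multilinear and pass checks 1 and 2. Both sides of check 3 equal $\prod_{i\le\ell}e_{w_i}(r_i)$. In check 4, $y$ satisfies the clause, so $a_i=1-y_i$ for some $i$ and the product vanishes.

Now let $z$ be a NO instance. If $\pi_0$ is far, we are done by Lemma 3.1. Otherwise let $g_0$ be a multilinear polynomial within $\delta_0$ of $\pi_0$, and put $G_0(r)=g_0(r,\tau,\dots,\tau)$. If $G_0$ is the zero polynomial, check 2 rejects with probability at least $0.9$. Otherwise, being multilinear, $G_0$ is nonzero at some $w\in\{0,1\}^\ell$.

It suffices to show rejection with probability at least $\eta$ for each $\rho$ such that $\varphi_\rho(w,\cdot)$ is unsatisfiable. We may again assume that $\pi_\rho$ is not far, and define $g_\rho$ and $G_\rho$ in the same way. If $G_\rho\ne G_0$, check 3 rejects with probability at least $0.8-m/q$, by the Schwartz–Zippel lemma.

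If $G_\rho=G_0$, then $g_\rho(w,\cdot)$ is a nonzero multilinear polynomial. So $g_\rho(w,u)\ne0$ for some Boolean $u$. The assignment $(w,u)$ falsifies some clause. Fixing the variables of that clause to their falsifying values therefore leaves $g_\rho$ nonzero, and check 4 rejects with probability at least $0.9-m/q$. □

### 3.2. Proof of Theorem 1

**A linear game.** View $\mathbb F$ as a vector space over $\mathbb F_p$. For an outcome $\omega$ of the verifier's random choices, let $V_\omega$ be the set of accepted assignments to the queried positions. It is either empty or an affine space over $\mathbb F_p$. In the latter case, Gaussian elimination gives a canonical affine map from $\mathbb F_p^d$ onto $V_\omega$, where $d=Q\log_pq$.

In the game, Alice receives $\omega$ and answers with a vector in $\mathbb F_p^d$, which names an element of $V_\omega$. Bob receives a uniformly chosen queried position and answers with an element of $\mathbb F$. They win if they agree at that position. They lose if $V_\omega$ is empty.

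A deterministic strategy for Bob is a proof. Whenever this proof is rejected on $\omega$, the players lose with probability at least $1/Q$. So in the NO case the game has value at most $1-\eta/(2Q)$. By Theorem 2.1, $\mathrm{poly}(|z|,\kappa)$ parallel repetitions reduce the value to at most $4^{-\kappa-1}$.

Let $U$ and $V$ be the two questions in the repeated game. Unless one of the spaces is empty, answers $\alpha$ and $\alpha'$ win exactly when
$$\alpha'=M\alpha+c,$$
for a matrix $M$ and a vector $c$ over $\mathbb F_p$ that are efficiently computable from $(U,V)$.

**The sampler.** Choose $(U,V)$ as in the repeated game. If one of the spaces is empty, output an equation on three fixed distinct points with a uniform right-hand side. Otherwise choose uniform vectors $u$ and $v$, of the same lengths as $\alpha$ and $\alpha'$, and output
$$h(1,U,u+M^{\mathsf T}v)+h(2,U,-u)+h(3,V,-v)=-\langle c,v\rangle .\tag{1}$$
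The arguments of $h$ are encoded as strings of a common length $n$.

**Completeness.** In the YES case no space is empty. The proof from Lemma 3.2 gives answers $\alpha_U$ and $\alpha'_V$ that always win, and they are efficiently computable from $z$, $w$ and the respective question. Set
$$f(1,U,u)=f(2,U,u)=\langle\alpha_U,u\rangle,\qquad f(3,V,v)=\langle\alpha'_V,v\rangle .$$
The left side of (1) is then $\langle M\alpha_U-\alpha'_V,v\rangle=-\langle c,v\rangle$. The function $f$ has a circuit of size $s=\mathrm{poly}(|z|,\kappa)$.

**Soundness.** Fix any $h$ and a nontrivial character $\chi$ of $\mathbb F_p$. Put
$$A=\chi\circ h(1,U,\cdot),\qquad A'=\chi\circ h(2,U,\cdot),\qquad B=\chi\circ h(3,V,\cdot).$$
Expand $A(u)=\sum_\alpha\hat A(\alpha)\chi(\langle\alpha,u\rangle)$, and likewise $A'$ and $B$. Orthogonality gives
$$\mathbb E_{u,v}\big[A(u+M^{\mathsf T}v)\,A'(-u)\,B(-v)\,\chi(\langle c,v\rangle)\big]=\sum_\alpha\hat A(\alpha)\hat A'(\alpha)\hat B(M\alpha+c).$$
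By Cauchy–Schwarz and Parseval, the squared modulus of this sum is at most
$$\sum_\alpha|\hat A(\alpha)|^2\,|\hat B(M\alpha+c)|^2 .$$
This is the probability of winning on $(U,V)$ when Alice draws her answer from $|\hat A|^2$ and Bob draws his from $|\hat B|^2$. Each of these distributions depends only on the player's own question.

Questions with an empty space contribute zero to the character average. By Jensen's inequality, the average of $\chi(\text{left side}-\text{right side})$ over the whole sampler therefore has modulus at most $2^{-\kappa-1}$. Averaging over all $p$ characters shows that $h$ has value at most $1/p+2^{-\kappa-1}$.

Finally, the sampler makes polynomially many uniform choices from sets whose sizes need not be powers of two. We implement each by reducing a long random integer modulo the size of the set. This does not enlarge the support, and it changes the distribution by at most $2^{-\kappa-1}$ in total. □

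### 3.3. Generalization to every language of unbounded width

*Proof of Theorem 2(1).* The problem is in **MA**: Merlin sends the circuit and Arthur tests it on random constraints. For hardness, take $p$ and $\xi$ from Theorem 2.2 and apply Theorem 1 with $\kappa=2$. We replace each equation by a gadget, as in [12]. We must make sure that the new points can be named and labeled locally.

Consider an equation on distinct points $x_1,x_2,x_3$ with right-hand side $b$. Let $S=\{a\in\mathbb F_p^3:a_1+a_2+a_3=b\}$. To each $F:S\to D$ associate a new point
$$[F]=\begin{cases}(\star,d)&\text{if $F$ is constant with value $d$},\\ (x_j,\gamma)&\text{if $F(a)=\gamma(a_j)$ for a nonconstant }\gamma:\mathbb F_p\to D,\\ (x_1,x_2,x_3,b,F)&\text{otherwise.}\end{cases}$$
This is well defined, because any two coordinates of $a\in S$ range over all of $\mathbb F_p^2$.

The gadget consists of all constraints $(R;[F_1],\dots,[F_r])$ such that $(F_1(a),\dots,F_r(a))\in R$ for every $a\in S$. Their number is a constant $J$ that depends only on $\Gamma$ and $p$. The new sampler draws an equation and outputs a constraint of its gadget, each with probability at least $1/(2J)$.

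Suppose that a small circuit $f$ satisfies all the equations. Label the three kinds of points by $d$, by $\gamma(f(x_j))$, and by $F(f(x_1),f(x_2),f(x_3))$, respectively. This labeling has a small circuit. Within a gadget it labels each $[F]$ by $F(a^*)$, where $a^*=(f(x_1),f(x_2),f(x_3))\in S$. So it satisfies every constraint.

Conversely, let $h'$ be any labeling of the new points. Define $T_x:D^{\mathbb F_p}\to D$ by $T_x(\gamma)=h'(x,\gamma)$, reading $(x,\gamma)$ as $(\star,d)$ when $\gamma$ is constantly $d$. Put
$$h(x)=\sum_{t\in\mathbb F_p}t\cdot\xi(T_x)_t$$
if $T_x$ is a polymorphism, and $h(x)=0$ otherwise.

If $h'$ satisfies a whole gadget, then $P(F)=h'([F])$ is a polymorphism, and $T_{x_j}$ is its minor under $a\mapsto a_j$. By Theorem 2.2,
$$h(x_1)+h(x_2)+h(x_3)=\sum_{a\in S}\xi(P)_a\,(a_1+a_2+a_3)=b .$$
In the NO case, $h$ violates an equation with probability at least $1-1/p-1/4\ge1/4$. So $h'$ has value at most $\beta=1-1/(8J)$. □

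## 4. Bounded Width Implies Short Refutations

We use the following standard form of region growing, proved in Appendix A.2.

**Lemma 4.1.** *Let $H$ be a digraph with at most $N'\ge2$ vertices and nonnegative arc weights of total $W$, and let $0<\zeta<1$. One can delete arcs of total weight at most $\zeta W$ so that every strongly connected component of the remaining digraph has diameter $O(\log^2N'/\zeta)$.*

### 4.1. Proof of Theorem 3

The theorem depends only on which sets of constraints are satisfiable, so we may assume that $\Gamma$ is a core. Put
$$K=|D|^k,\qquad r=\lceil2(k+1)K/\varepsilon\rceil,\qquad N'=(k+1)N2^K,\qquad \zeta=\varepsilon/(8k2^K).$$
Let $L\ge2$ be an integer that exceeds the diameter bound of Lemma 4.1 by at least one, with $L=O(\log^2N/\varepsilon)$.

Let $G$ be the incidence graph of the instance. Its nodes are the constraints in the support of $\mu$ and the points that occur in them. Each constraint is adjacent to its points.

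For a point $x$, let $P_x^0=D$. For a constraint $c$, let $P_c^0$ be the set of assignments to its points that satisfy it. Values $t\in P_c^0$ and $a\in P_x^0$ are compatible if $t(x)=a$. Thus *a value of a constraint is compatible with only one value of each neighbor*.

**Discarding values.** Let $P_v^{i+1}$ consist of those $a\in P_v^i$ with the following property: every closed walk at $v$ of length at most $L$ has a realization within the sets $P^i$ that starts and ends with $a$. Applying a polymorphism coordinatewise to realizations gives a realization. So, by induction, all the sets $P_v^i$ are closed under polymorphisms, and so are the compatibility relations between them.

A labeling of the points gives each constraint node a value, namely its restriction to the points of that constraint.

**Claim 4.2.** *For each $a\in P_v^0\setminus P_v^i$, there is a set of at most $s_i=(2K(L+1))^i$ constraints such that no labeling satisfying them gives $v$ the value $a$.*

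*Proof.* The case $i=0$ is vacuous. Suppose that $a\in P_v^i\setminus P_v^{i+1}$ is discarded because of a walk $\mathbf p$. Take the constraints on $\mathbf p$, together with the sets given by induction for all previously discarded values of nodes on $\mathbf p$. These are at most $(L+1)(1+Ks_i)\le s_{i+1}$ constraints. A labeling that satisfies them induces a realization of $\mathbf p$ within the sets $P^i$, with equal first and last values. That value cannot be $a$. □

If some $P_v^r$ is empty, combine the sets of Claim 4.2 for all values of $v$, and add $v$ itself if it is a constraint. This gives at most $Ks_r+1=(\log N/\varepsilon)^{O(1/\varepsilon)}$ jointly unsatisfiable constraints, as required.

Assume from now on that no $P_v^r$ is empty. We will find a labeling of value greater than $1-\varepsilon$, which is a contradiction.

**A stable round.** Call a constraint *disturbed in round $i$* if $P_v^{i+1}\ne P_v^i$, where $v$ is the constraint itself or one of its points. Each constraint is disturbed in at most $(k+1)K$ rounds. So for some $i<r$, the disturbed constraints have mass at most $\varepsilon/2$.

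Fix this $i$ and write $P_v=P_v^i$. Let $G_1$ be the subgraph formed by the undisturbed constraints and their points. Every node of $G_1$ has $P_v^{i+1}=P_v$, and therefore
$$a\in\{a\}+\mathbf p\quad\text{for all $a\in P_v$ and all closed walks $\mathbf p$ at $v$ in $G_1$ of length at most $L$.}\tag{2}$$
Walks of length two show that (P1) holds in $G_1$.

**Shortening walks.** Define a digraph $H$ whose vertices are the pairs $(v,A)$ with $v\in G_1$ and $\emptyset\ne A\subseteq P_v$. For each neighbor $u$ of $v$ in $G_1$, include the arc
$$(v,A)\to(u,\,A+(v,u)).$$
Exactly one of $u,v$ is a constraint $c$. We say that $c$ *owns* the arc, and give the arc weight $\mu(c)$. The digraph has at most $N'$ vertices and total weight at most $2k2^K$.

Apply Lemma 4.1, and remove from $G_1$ every constraint that owns a deleted arc. These constraints have mass at most $\varepsilon/4$. Remove isolated points as well, and call the result $G_2$.

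A walk in $G_2$, together with a nonempty starting set, traces a walk in $H$ that avoids the deleted arcs. If the traced walk is closed, it lies in one strongly connected component. Hence:

> (∗) If $(u,B)$ and $(v,A)$ lie on a closed traced walk, there is a walk $\mathbf s$ from $u$ to $v$ in $G_1$, of length at most $L-1$, such that $B+\mathbf s=A$.

**Claim 4.3.** *The graph $G_2$ satisfies (P2) and (P3).*

*Proof.* Both conditions are trivial for the empty set.

For (P3), suppose that $A+\mathbf p+\mathbf q=A$, and put $B=A+\mathbf p$. Then $(v,A)$ and $(v,B)$ lie on a closed traced walk. By (∗), $A=B+\mathbf s$ for a closed walk $\mathbf s$ of length less than $L$. So (2) gives $B\subseteq A$. Exchanging the roles of $A$ and $B$ gives $A=B$.

For (P2), it suffices to show that every arc $(v,A)\to(u,B)$ of a closed traced walk can be reversed, meaning that $B+(u,v)=A$. The inclusion $\supseteq$ follows from (P1). For the other inclusion, let $a\in P_v$ be compatible with some $b\in B$, and take $\mathbf s$ from (∗).

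- If $v$ is a constraint, apply (2) to $a$ and the closed walk consisting of $(v,u)$ followed by $\mathbf s$. The second value of the realization is compatible with $a$, so it equals $b$.
- If $u$ is a constraint, apply (2) to $b$ and the closed walk consisting of $\mathbf s$ followed by $(v,u)$. The next-to-last value is compatible with $b$, so it equals $a$.

In both cases $a\in\{b\}+\mathbf s\subseteq B+\mathbf s=A$. □

By Theorem 2.3, the nodes of $G_2$ have compatible values. The values of the points satisfy every constraint of $G_2$, and these constraints have mass at least $1-3\varepsilon/4$. This contradiction proves Theorem 3. □

### 4.2. The barrier for Karp reductions

*Proof of Theorem 2(2).* A sampler $C$ has support of size at most $2^{|C|}$. Apply Theorem 3 with the constant $\varepsilon=\min\{1-\beta,1/2\}$. (A support of size one needs no argument.) Every NO instance then has $\mathrm{poly}(|C|)$ seeds whose constraints are jointly unsatisfiable.

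This list of seeds is the certificate. It can be checked in polynomial time because $\Gamma$ has bounded width. A YES instance has no certificate, since its whole support is satisfiable.

Consequently, a Karp reduction from $\mathsf{SAT}$ gives $\mathbf{NP}=\mathbf{coNP}$. A randomized one gives $\mathbf{coNP}\subseteq\mathbf{AM}$, which collapses the Polynomial Hierarchy [10]. □

## 5. Turing Reductions to Learning from Constraints

We adapt [1, Def. 4.1]. In each of a constant number of rounds, the reduction submits polynomially many samplers and receives a circuit for each. It runs in time polynomial in its input and in the circuits received. It must be correct with probability $2/3$, provided that every query on which a small circuit has value $1$ is answered by a circuit of value at least $1-\varepsilon$.

Throughout this section, assume that auxiliary-input one-way functions do not exist. Let $C$ sample a distribution $\mu$ on which some function $f$ has value $1$. As in [1], we build a hypothesis by inverting the sampler. The *error* of $h$ is $1-\mathrm{val}_\mu(h)$.

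### 5.1. Parities of two labels

The obstacle here is symmetry. Both $f$ and its complement are solutions, so no local evidence determines a label. We let each point choose a distant root by a random walk, in such a way that neighbors usually choose the same root. The entropy estimate below is standard for random walks (see [8]), and correlated sampling by inversion appears in [11].

**Lemma 5.1.** *For $\Gamma=\mathsf{LIN}_2^2$, one can compute in time $\mathrm{poly}(|C|,1/\varepsilon)$ a random circuit with expected error at most $\varepsilon/4$.*

*Proof.* Write a constraint as $(x,x',b)$, where $b=f(x)\oplus f(x')$. Swap $x$ and $x'$ at random, so that both have the same marginal $\nu$. Consider the walk that stays put with probability $1/2$, and otherwise moves from $x$ to $x'$ along a constraint drawn from $\mu$ conditioned on $x$. Then $\nu$ is stationary. Let $X_0\sim\nu,X_1,\dots$ be this walk, and let $Q_t(x)$ be the law of $X_t$ given $X_0=x$.

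**Neighbors have similar walks.** By stationarity and the Markov property,
$$H(X_{t+1}\mid X_0)-H(X_t\mid X_0)=\mathbb E\,\mathrm{KL}\big(Q_t(X_1)\,\|\,Q_{t+1}(X_0)\big).$$
The left sides, for $0\le t<T$, sum to at most $n$. Choose $t$ uniformly in this range. The inequalities of Pinsker and Jensen give
$$\mathbb E\,\Delta\big(Q_t(X_1),Q_{t+1}(X_0)\big)\le\sqrt{n/T}.$$
The left side is the average of $\mathbb E\,\Delta(Q_t(x),Q_{t+1}(x))$ and $\mathbb E\,\Delta(Q_t(x'),Q_{t+1}(x))$, for $(x,x',b)\sim\mu$. By the triangle inequality,
$$\mathbb E\,\Delta\big(Q_t(x),Q_t(x')\big)\le2\sqrt{n/T}.\tag{3}$$

**An ideal hypothesis.** Let $Y\in\{0,1\}^{n+1}$ consist of $X_t$ followed by the parity of the right-hand sides along the walk. This last bit equals $f(X_0)\oplus f(X_t)$. For $y$ of length $i-1$, put
$$\sigma(x,y)=\Pr[Y_i=1\mid X_0=x,\ Y_{<i}=y].$$
Choose thresholds $\theta_1,\dots,\theta_{n+1}$ independently and uniformly in $[0,1]$, shared by all points. On input $x$, generate bits in order, with $y_i=1$ if and only if $\theta_i<\sigma(x,y_{<i})$. Output $h^*(x)=y_{n+1}$.

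The generated string has the law of $Y$ given $X_0=x$. So if $x$ and $x'$ generate the same first $n$ bits, then $h^*(x)\oplus h^*(x')=b$.

Let $\lambda(y)$ and $\lambda'(y)$ be the probabilities of a prefix $y$ under $Q_t(x)$ and $Q_t(x')$. The two strings first differ at position $i\le n$ with probability at most
$$\sum_{|y|=i-1}\min\{\lambda(y),\lambda'(y)\}\,\big|\sigma(x,y)-\sigma(x',y)\big|\ \le\sum_{|y|=i-1}\Big(|\lambda(y1)-\lambda'(y1)|+|\lambda(y)-\lambda'(y)|\Big).$$
The right side is at most $4\Delta(Q_t(x),Q_t(x'))$. By (3), the expected error of $h^*$ is at most $8n\sqrt{n/T}$.

**Two levels of inversion.** First apply $\mathsf{Inv}$ to the circuit that outputs only the point $x$ of a constraint. This simulates one step of the stationary walk within distance $\delta$. By a hybrid argument, we obtain a circuit $W$ whose output is within $T\delta$ of $(X_0,Y)$.

Next, for each $i$, apply $\mathsf{Inv}$ to the part of $W$ that outputs $(X_0,Y_{<i})$, and evaluate the bit $Y_i$ of $W$ on the resulting seed. Let $\tilde\sigma(x,y)$ be the probability that this bit is $1$. Under the true law of $(X_0,Y_{<i})$, the quantity $\mathbb E|\tilde\sigma-\sigma|$ is the statistical distance between the true and the simulated extension by one bit. Passing to the output of $W$ and back bounds it by $(2T+1)\delta$.

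The hypothesis $h$ imitates $h^*$, estimating $\tilde\sigma$ from $\lceil1/\delta^2\rceil$ trials. Its coins are fixed in advance, independently for each $i$, and the thresholds are rounded to precision $\delta$. For $x\sim\nu$, it first departs from the ideal computation at position $i$ with probability at most $(2T+3)\delta$. Its expected error is therefore at most
$$8n\sqrt{n/T}+2(n+1)(2T+3)\delta .$$
This is at most $\varepsilon/4$ for suitable $T$ and $1/\delta$ polynomial in $n/\varepsilon$. □

### 5.2. Languages of width one

These languages admit local algorithms (cf. [25]), and one inverter suffices to run such an algorithm.

**Lemma 5.2.** *If $\Gamma$ has width one and $\varepsilon$ is constant, one can compute in time $\mathrm{poly}(|C|)$ a random circuit with expected error at most $\varepsilon/4$.*

*Proof.* Let $G$ be the circuit that samples a constraint $c=(R;x_1,\dots,x_r)$ and a position $j$, each position with probability at least $1/(2k)$, and outputs $x_j$. Given sets $P(x)\subseteq D$, *pruning by* $(c,j)$ replaces $P(x_j)$ by the $j$-th projection of $R\cap(P(x_1)\times\dots\times P(x_r))$.

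Let $P^0(x)=D$. In round $i$, fix fresh coins for $\mathsf{Inv}$. To compute $P^{i+1}(x)$, invert $G$ at $x$ to obtain a pair $(c,j)$. If $x_j=x$, prune by $(c,j)$ with respect to $P^i$. Otherwise keep $P^i(x)$. Only constraints in the support of $\mu$ are used, so $f(x)\in P^i(x)$ always.

Let $e_i$ be the probability, over the earlier coins and a truly random $(c,j)$, that pruning by $(c,j)$ would shrink $P^i(x_j)$. For $x$ drawn from $G$,
$$\mathbb E|P^{i+1}(x)|\le\mathbb E|P^i(x)|-e_i+\delta .$$
Hence the average of $e_0,\dots,e_{T-1}$ is at most $|D|/T+\delta$.

Output $h(x)=\Phi(P^i(x))$ for a uniform $i<T$. If no position of $c$ causes shrinking, the sets $P^i(x_j)$ are the projections of a nonempty subset of $R$, so $h$ satisfies $c$. The expected error is thus at most $2k(|D|/T+\delta)$. This is at most $\varepsilon/4$ for suitable constants $T$ and $\delta$. The circuit has size $(k+1)^T\mathrm{poly}(|C|)$. □

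### 5.3. Proof of Theorem 4

We show that if auxiliary-input one-way functions do not exist, then $L\in\mathbf{BPP}$. By Markov's inequality, each of the two lemmas produces a hypothesis of error at most $\varepsilon/2$ with probability at least $1/2$. Repeat the construction polynomially many times, estimate each error to within $\varepsilon/4$, and keep the best hypothesis. Its error is at most $\varepsilon$, except with exponentially small probability.

Answer every query of the reduction in this way. The procedure returns a circuit in polynomial time even when the query is unsatisfiable, and in that case any answer is allowed. Each round increases sizes polynomially, and the number of rounds is constant. So the simulation runs in polynomial time and decides $L$ with probability $2/3-o(1)$. □

## A. Two standard lemmas

### A.1. The line test

*Proof of Lemma 3.1.* For a function $\pi$ on $\mathbb F^d$ with $d\le m$, let $R(\pi)$ be the sum, over the $d$ directions, of the probability of failing the test in that direction. We must show that $R(\pi)\ge\delta_0$ when $d=m$ and $\pi$ is far.

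Suppose that $\pi$ differs from a multilinear $g$ on a set $B$ of density $\delta$. Consider an axis-parallel line on which $B$ has density $b$. With probability $3b(1-b)$, some but not all of the three test points lie in $B$. In that event the test can pass in only two ways:

- two of the points coincide; or
- one point is the root of the nonzero affine function that interpolates $\pi-g$ at the other two.

These have total probability at most $6/q$. By the Efron–Stein inequality, the sum over directions of $\mathbb E[b(1-b)]$ is at least $\delta(1-\delta)$. Hence
$$R(\pi)\ge3\delta(1-\delta)-6m/q.\tag{4}$$
This proves the lemma when the distance from $\pi$ to the multilinear polynomials lies in $[\delta_0,1/2]$.

For larger distances, we show by induction on $d$ that distance at least $1/10$ implies $R(\pi)\ge1/(d+10)\ge\delta_0$. The case $d=0$ is vacuous. By (4), we may assume that the distance exceeds $1/2$.

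Call $s\in\mathbb F$ *good* if $\pi(\cdot,s)$ is at distance less than $1/10$ from a multilinear $g_s$. Let $b$ be the fraction of good elements. For distinct good $s$ and $t$, let $g$ be the multilinear polynomial that interpolates $g_s$ and $g_t$. With probability at least $1/2-2/10$ over $x$ and $u$, the function $\pi$ agrees with $g$ at $(x,s)$ and $(x,t)$ but not at $(x,u)$. The test in direction $d$ then fails.

Apply the induction hypothesis to the slices that are not good, and put $c=1/(d+9)$. We obtain
$$R(\pi)\ \ge\ (1-b)c+0.3\,b^2-\frac1q\ \ge\ c-\frac56c^2-\frac1q\ \ge\ \frac1{d+10}.$$
The last step uses $c-\frac1{d+10}\ge\frac{10}{11}c^2$ and $q\ge14(d+9)^2$. □

### A.2. Region growing

*Proof of Lemma 4.1.* We may assume $W>0$. Put $\gamma=\zeta/(1+\log N')$. Let $h$ be the least integer with $(1+\gamma)^h>N'+1$, so that $h=O(\log^2N'/\zeta)$. Define the *volume* of a vertex set to be $W/N'$ plus the weight of the arcs inside it.

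Suppose that some strongly connected component $U$ contains vertices $u,v$ with $\mathrm{dist}(u,v)>2h$. Within $U$, the out-ball of radius $h$ around $u$ is disjoint from the in-ball of radius $h$ around $v$. So one of them has at most $|U|/2$ vertices. By symmetry, assume that it is the out-ball, and let $B_j$ be the out-ball of radius $j$.

Volumes lie between $W/N'$ and $W+W/N'$. Hence $\mathrm{vol}(B_{j+1})\le(1+\gamma)\mathrm{vol}(B_j)$ for some $j<h$. Delete the arcs from $B_j$ to $U\setminus B_j$. They weigh at most $\gamma\,\mathrm{vol}(B_j)$. Repeat until every component has diameter at most $2h$.

Each step splits a component, so there are fewer than $N'$ steps. An arc lies inside the chosen ball at most $\log N'$ times, since each time the component containing it at least halves. The total deleted weight is therefore at most $\gamma W(1+\log N')=\zeta W$. □
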